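# Dimension-Free Degree Bounds for the Equivalence of Matrix Polynomials with the Same Eigenstructure

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the size of the unimodular multipliers needed to transform a matrix into an equivalent one. Let $A$ and $B$ be $p\times n$ matrix polynomials of degree at most $d$, over any field, with the same Smith form. Let $\Delta$ be the largest difference between their corresponding minimal indices or partial multiplicities at infinity. We show that $UAV=B$ for unimodular $U$ and $V$ which, together with their inverses, have degree at most $C(d+\Delta)$. The constant $C$ does not depend on the dimensions or the field, and degree at least $\Delta/2$ is necessary. In particular, matrix polynomials with the same complete eigenstructure are equivalent through multipliers of degree $O(d)$.

The same method applies to nonsingular integer matrices, with singular values in place of the structure at infinity. As a consequence, every nonsingular $n\times n$ integer matrix has a Smith decomposition $UAV=S$ in which $U$, $V$ and both inverses occupy $O(n^2\log(2n)\log(2n\|A\|))$ bits. These are existence results, and the constants are large.

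## 1. Introduction

Two matrix polynomials $A,B\in K[t]^{p\times n}$ are *equivalent* when
$$UAV=B$$
for some unimodular $U$ and $V$. The Smith form decides whether such multipliers exist, but it does not say how large they must be. Their size matters in exact computation, where they are part of the output, and in numerical optimization, where their coefficients are unknowns. Giesbrecht, Haraldson and Labahn (2018) compute a nearby matrix polynomial with a non-trivial Smith form, and they close by asking for the row and column operations that produce that form. They also show that the structure at infinity, which the Smith form ignores, accounts for the unattainable solutions of their problem. We show that the structure at infinity also governs the degree of the multipliers.

For pencils the answer is classical. By the theorems of Weierstrass and Kronecker, two pencils with the same finite and infinite elementary divisors and the same minimal indices are related by *constant* multipliers (Gantmacher, 1959). These data, called the complete eigenstructure, are defined in every degree. Much is known about which eigenstructures occur and which simple forms realize them (Taslaman et al., 2013; De Terán et al., 2014, 2015). In degree $d\ge2$, however, constant multipliers no longer suffice.

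There are two standard ways to connect $A$ to $B$. The first reduces both to Smith form, for instance as in Kaltofen et al. (1990) or Wilkening and Yu (2011). The Smith form of an $n\times n$ matrix generically has degree $nd$, so the resulting bounds grow with $n$. The second applies Kronecker's theorem to companion pencils. This gives multipliers of degree $O(d)$, but they relate the enlarged matrices $A\oplus I$ and $B\oplus I$. Closely related are the identities $XA=BY$ of Fuhrmann (1977), in which $X$ and $Y$ need not be unimodular. For $d\geq 2$ we know of no earlier bound for $A$ and $B$ themselves that is independent of the dimensions.

Some hypothesis beyond equivalence is needed. Let $J$ be the $n\times n$ nilpotent Jordan block. Then $A=I-t^dJ$ is equivalent to $I$. But $UAV=I$ forces $VU=A^{-1}$, which has degree $(n-1)d$.

Our main result, Theorem 4.6, shows that the structure at infinity and the minimal indices are the only obstructions. Let $\mu(A,B)$ be the least possible value of the largest degree among $U,V,U^{-1},V^{-1}$. For equivalent matrices of degree at most $d$, of any shape and rank and over any field, we prove
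$$\tfrac12\,\Delta\ \le\ \mu(A,B)\ \le\ C\,(d+\Delta).$$
Here $C$ is an absolute constant, and $\Delta$ is the largest difference between corresponding minimal indices or partial multiplicities at infinity. The term $d$ cannot be dropped.

The argument also works over $\mathbb Z$. Suppose two nonsingular $n\times n$ integer matrices $A$ and $B$ are equivalent and their corresponding singular values agree within a factor $\rho$. Then they are related by multipliers which, with their inverses, have norm at most $(2n\rho\|A\|)^{C}$ (Theorem 4.7).

From this we obtain Smith multipliers of nearly quadratic total size for every nonsingular integer matrix (Theorem 5.2). Controlling these multipliers is an old concern; see Kannan and Bachem (1979) and Storjohann (2000). The closest result is that of Birmpilis et al. (2023), who efficiently compute unimodular $V$ and $W$ of nearly quadratic size with $AV=WS$. The left multiplier is then $W^{-1}$, for which Cramer's rule gives a total size bound that is cubic in $n$. Our bound covers all four matrices, but we give no algorithm of comparable speed.

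The outline of the proof is classical. One first obtains an equivalence after adding an identity block (Fitting, 1936), and then cancels the block by transvections (Bass, 1964; Warfield, 1978). Cancelling one row and column at a time would let the sizes grow at every step. The main new ingredient, Lemma 3.1, lets us cancel a fixed fraction of the rank at once, so that a bounded number of steps suffices.

Section 2 fixes notation and proves three elementary lemmas. Section 3 proves the cancellation theorem, and Section 4 deduces the bounds for equivalence. Section 5 treats Smith multipliers. Section 6 gives examples showing that the bounds have the right order.

## 2. Preliminaries

### 2.1. Notation and Terminology

We treat two cases together.

* In the *polynomial case*, $R=K[t]$ for an arbitrary field $K$, $F=K((1/t))$, and $|f|=2^{\deg f}$. The norm $\|M\|$ of a matrix is the largest absolute value of an entry.
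* In the *integer case*, $R=\mathbb Z$, $F=\mathbb R$, and $\|M\|$ is the spectral norm.

Both norms are submultiplicative. Every element of $F$ is at distance less than $1$ from $R$. Nonzero elements of $R$ have absolute value at least $1$, and every residue modulo $s\ne0$ has a representative of absolute value less than $|s|$.

The *content* of a nonzero matrix over $R$ is the gcd of its entries. A vector is *primitive* if its content is $1$. Contents and invariant factors are taken monic or positive. We write $A\oplus B$ for the block diagonal sum.

**Definition 2.1 (Small and Tame Matrices).** Let $H\ge2$. A matrix over $F$ is *$H$-bounded* if its norm is at most $H$ and, in the integer case, its dimensions are at most $H$. A matrix over $R$ is *small* if it is $H^{O(1)}$-bounded. It is *tame* if it is unimodular and both it and its inverse are small. We write $A\approx B$ if $UA=BV$ for some tame $U$ and $V$.

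In every statement, the exponents implicit in the conclusion depend only on those implicit in the hypotheses. They never depend on $H$, the dimensions or the field. Thus we may combine a *bounded* number of sums, products, block constructions and relations $\approx$. Only Lemma 3.1 and Theorem 5.2 chain an unbounded number of size estimates, and there we track the exponents explicitly.

A *shear* is a matrix $I+Z$ in which $Z$ is supported on a set of rows and a disjoint set of columns. Its inverse is $I-Z$, so a small shear is tame.

**Definition 2.2 (Singular Values).** An *isometry* is a matrix $O$ over $F$ with $\|O\|=\|O^{-1}\|=1$. Every matrix $M$ of rank $r$ over $F$ can be written
$$M=O_1\bigl(\operatorname{diag}(\delta_1,\dots,\delta_r)\oplus0\bigr)O_2,\qquad |\delta_1|\ge\dots\ge|\delta_r|>0,$$
with isometries $O_1,O_2$. We put $\sigma_i(M)=|\delta_i|$.

In the integer case this is the singular value decomposition. In the polynomial case it is the Smith form over the valuation ring $K[[1/t]]$, whose invertible matrices are the isometries. In both cases $\sigma_i(M)$ is the distance from $M$ to the matrices of rank less than $i$. Hence
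$$\sigma_i(XMY)\le\|X\|\,\sigma_i(M)\,\|Y\|. \tag{1}$$
If $M$ is nonsingular of order $n$, then $\prod_i\sigma_i(M)=|\det M|$ and $\sigma_n(M)=1/\|M^{-1}\|$.

We use two facts about polynomial bases (Forney, 1975; Kailath, 1980).

* **(F1)** Every submodule of $K[t]^n$ has a *reduced* basis $g_1,g_2,\dots$, meaning that $\deg\sum x_ig_i=\max_i(\deg x_i+\deg g_i)$ for all polynomials $x_i$. Equivalently, the leading coefficient vectors are independent. The $i$th smallest basis degree is the least $e$ for which the module contains $i$ independent vectors of degree at most $e$.
* **(F2)** A *minimal basis* of a subspace $W\subseteq K(t)^n$ is a reduced basis of $W\cap K[t]^n$. Minimal bases of $W$ and of its annihilator have the same sum of degrees.

**Definition 2.3 (Eigenstructure).** Let $A\in K[t]^{p\times n}$ have rank $r$ and degree at most $d$. Its *partial multiplicities at infinity* $\nu_1\le\dots\le\nu_r$ are those of $t^dA(1/t)$ at $0$. Equivalently, $\sigma_i(A)=2^{d-\nu_i}$. Its *right* and *left minimal indices* $\varepsilon_i$ and $\eta_i$ are the degrees, in increasing order, of minimal bases of its right and left kernels. These lists and the Smith form make up the *complete eigenstructure*. For $B$ of the same size and rank, also of degree at most $d$, put
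$$\Delta(A,B)=\max_i\bigl\{|\nu_i(A)-\nu_i(B)|,\ |\varepsilon_i(A)-\varepsilon_i(B)|,\ |\eta_i(A)-\eta_i(B)|\bigr\}.$$

**Problem 2.4 (Multiplier Degree Problem).** For equivalent matrix polynomials $A$ and $B$, estimate
$$\mu(A,B)=\min\ \max\{\deg U,\ \deg V,\ \deg U^{-1},\ \deg V^{-1}\},$$
where the minimum is over unimodular $U,V$ with $UAV=B$.

### 2.2. Short Solutions and a Single Invariant Factor

**Lemma 2.5.** *Let $L\ge1$.*

1. *A system of $j$ homogeneous linear equations over $R$ in $w>j$ unknowns, with coefficients of absolute value at most $L$, has a nonzero solution over $R$ with entries bounded by $L^{j/(w-j)}$ in the polynomial case and by $(wL)^{j/(w-j)}$ in the integer case.*
2. *Let $W\subseteq F^m$ be spanned by vectors of $R^m$ with entries bounded by $L$. Then $W\cap R^m$ has a basis with entries bounded by $L$ in the polynomial case and by $mL$ in the integer case.*

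*Proof.* The integer case of (1) is Siegel's lemma (Bombieri and Gubler, 2006, Lemma 2.9.1). For polynomial coefficients of degree at most $e$, a solution of degree at most $\delta$ has $w(\delta+1)$ unknown coefficients subject to $j(\delta+e+1)$ linear conditions. So $\delta=\lfloor je/(w-j)\rfloor$ suffices.

For (2), choose a basis $x_1,\dots,x_k$ of $W$ among the given vectors. Take a basis $b_i=\sum_{l\le i}c_{il}x_l$ of $W\cap R^m$ adapted to the flag they define. Then $1/c_{ii}\in R$, so $|c_{ii}|\le1$. Subtracting $R$-multiples of $x_1,\dots,x_{i-1}$ from $b_i$ makes $|c_{il}|<1$ for $l<i$. ∎

**Lemma 2.6.** *If $M$ is small and nonzero with content $g$, then $M\approx(g)\oplus M'$ for a possibly empty matrix $M'$ divisible by $g$. In particular, there is an absolute integer $c_1\geq 1$ such that every nonzero $H$-bounded $M$ over $R$ admits a row $u$ and a column $v$ over $R$, of norm at most $H^{c_1}$, with $uMv=g$.*

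*Proof.* First let $a\in R^m$ be small and primitive. Permute its entries so that $a_1\ne0$. In any relation $\sum u_ia_i=1$ we may reduce $u_2,\dots,u_m$ modulo $a_1$ and adjust $u_1$. This gives a small Bézout relation.

We claim that a tame matrix sends $a$ to $e_1$. This is clear for $m=1$. Otherwise write $\gamma=\gcd(a_3,\dots,a_m)$ as a small combination of those entries, with $\gamma=0$ if they are absent or all zero. For each prime $\pi\mid a_1$, one of $a_2$ and $a_2+\gamma$ is nonzero modulo $\pi$. By Chinese remaindering there is a small $\lambda$ with $\gcd(a_1,a_2+\lambda\gamma)=1$. A small shear replaces $a_2$ by $a_2+\lambda\gamma$. A $2\times2$ Bézout matrix then makes the first entry $1$, and another shear clears the others. This proves the claim.

Now divide $M$ by $g$, so that its content is $1$. Write a nonzero row as $ca$ with $c\in R$ and $a$ primitive, and choose a small $v_0$ with $av_0=1$. For a prime $\pi\mid c$, the solutions of $av=1$ over $R/\pi$ span the whole space. So one of them satisfies $Mv\not\equiv0\pmod\pi$. Choose a small $v'$ congruent to such a solution for every $\pi\mid c$, and put
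$$v=v'+(1-av')v_0.$$
Then $av=1$, so $Mv$ has an entry equal to $c$. Also $Mv$ is nonzero modulo every prime dividing $c$. Thus $v$ and $Mv$ are both primitive.

By the claim there are tame $V,W$ with $Ve_1=v$ and $We_1=Mv$. The first column of $W^{-1}MV$ is $e_1$, and a small shear clears the rest of its first row. ∎

### 2.3. Lifting from a Residue Ring

The next lemma bounds a lift and its inverse together. It combines Whitehead's identity with the device, used by Dennis and Vaserstein (1988), of writing triangular matrices with a bounded number of commutators.

**Lemma 2.7.** *Let $0\ne s\in R$ with $|s|\le H$. In the integer case assume also $k\le H$. Then every matrix in $\mathrm{SL}_k(R/s)$ is the reduction of a tame matrix.*

*Proof.* We may assume that $k\ge2$ and that $s$ is not a unit. Every shear over $\bar R=R/s$ lifts to a small shear. So it suffices to write each $g\in\mathrm{SL}_k(\bar R)$ as a product of a bounded number of shears.

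*Matrices $a\oplus a^{-1}$.* For an invertible matrix $a$ put
$$w(a)=\begin{pmatrix}I&a\\0&I\end{pmatrix}\begin{pmatrix}I&0\\-a^{-1}&I\end{pmatrix}\begin{pmatrix}I&a\\0&I\end{pmatrix}.$$
Then $a\oplus a^{-1}=w(a)w(-I)$. This matrix, placed on any two disjoint index sets, is therefore a product of six shears.

*Diagonal matrices.* Suppose $d_1\cdots d_k=1$, and put $a_i=d_1\cdots d_i$. Then
$$\operatorname{diag}(d_1,\dots,d_k)=\operatorname{diag}(a_1,a_1^{-1},a_3,a_3^{-1},\dots)\,\operatorname{diag}(1,a_2,a_2^{-1},\dots),$$
where an unpaired last entry is $1$. Both factors are of the preceding kind.

*Unitriangular matrices.* By transposition it is enough to treat upper unitriangular matrices. Put $m=\lfloor k/2\rfloor$. Two shears reduce such a matrix to $T_1\oplus T_2\oplus I_{k-2m}$, with $T_1,T_2$ unitriangular of order $m$. So it is enough to treat $T\oplus I_m$ with $T$ unitriangular of order $m$.

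For $c\in\bar R^{m-1}$ let
$$N(c)=\Bigl(I+\sum_{i\text{ odd}}c_ie_ie_{i+1}^T\Bigr)\Bigl(I+\sum_{i\text{ even}}c_ie_ie_{i+1}^T\Bigr).$$
This is a product of two shears, and its superdiagonal is $c$. Superdiagonals of unitriangular matrices add under multiplication. So we can choose $c$ such that $TN(c)$ has superdiagonal $\mathbf 1=(1,\dots,1)$.

Any unitriangular $T'$ with superdiagonal $\mathbf 1$ is similar to the unipotent Jordan block, since the vectors $(T'-I)^je_m$ for $0\le j<m$ form a basis. Hence $TN(c)=aN(\mathbf 1)a^{-1}$ for some invertible $a$. Therefore
$$T\oplus I=(a\oplus a^{-1})\,(N(\mathbf 1)\oplus I)\,(a^{-1}\oplus a)\,(N(c)^{-1}\oplus I),$$
which is a product of sixteen shears.

*The general case.* Over a field, the leading principal minors of an invertible matrix can be made nonzero in turn, by adding to each row a later row when necessary. Apply this modulo each prime dividing $s$. Chinese remaindering gives an upper unitriangular $T$ for which all leading principal minors of $Tg$ are units of $\bar R$. So $Tg$ is the product of a lower unitriangular matrix, a diagonal matrix of determinant $1$, and an upper unitriangular matrix. The preceding cases finish the proof. ∎

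## 3. When Can an Identity Block Be Cancelled Cheaply?

In this section we pass from $A\oplus I_N\approx B\oplus I_N$ to $A\approx B$, when $A$ has content $1$ and $N$ is at most a fixed multiple of the rank.

### 3.1. Many Short Orthogonal Pairs

We construct pairs of vectors one at a time, each orthogonal to the earlier ones. Their sizes do not accumulate. The reason is that there are far fewer equations than unknowns, so Siegel's lemma recovers the loss incurred in Lemma 2.6.

**Lemma 3.1.** *There is an absolute positive integer $c_0$ with the following property. Let $P\in R^{p\times n}$, $x\in R^{n\times k}$ and $y\in R^{k\times p}$ be $H$-bounded, where $k\ge1$ and $\operatorname{rank}P\ge c_0k$. Then there are small $u\in R^{k\times p}$ and $v\in R^{n\times k}$, and a nonzero $s\in R$ with $|s|\le H^2$, such that*
$$uPv=sI_k,\qquad uPx=0,\qquad yPv=0.$$

*Proof.* Put $c=7c_1+3$ and $c_0=8(c+3)$. Let $r=\operatorname{rank}P$ and $w=\lfloor r/4\rfloor$. Then
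$$w-2k\ge2k(c+2). \tag{2}$$

Choose a nonsingular $r\times r$ submatrix $P_0$ of $P$. We take $u$ and $v$ supported on its rows and columns. The required equations become
$$uP_0v=sI_k,\qquad ux_0=0,\qquad y_0v=0,$$
where $x_0$ and $y_0$ are submatrices of $Px$ and $yP$, of norm at most $H^2$.

Let $s$ be the $\lceil r/2\rceil$th invariant factor of $P_0$. It divides at least half of the invariant factors, and $|\det P_0|\le H^r$. Hence $|s|\le H^2$.

We construct rows $u_1,\dots,u_k$ and columns $v_1,\dots,v_k$, all of norm at most $H^c$, such that
$$u_ix_0=0,\qquad y_0v_i=0,\qquad u_iP_0v_j=0\ \ (i\ne j),\qquad u_iP_0v_i\mid s.$$
Multiplying each $u_i$ by $s/(u_iP_0v_i)$ then proves the lemma.

Suppose the pairs with index less than $i$ have been chosen. The homogeneous conditions on $v_i$ are $y_0v_i=0$ and $u_jP_0v_i=0$ for $j<i$. These are at most $2k$ equations, with coefficients bounded by $H^{c+1}$. By Lemma 2.5(1) and (2), every set of $w$ coordinates supports a nonzero solution whose entries are bounded by
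$$H^{(c+2)\,2k/(w-2k)}\le H.$$

Let $W$ be the span of all solutions over $R$ with entries bounded by $H$. It meets every $w$-dimensional coordinate subspace nontrivially, so its codimension $b$ is less than $w$. By Lemma 2.5(2), the module $W\cap R^r$ has an $H^3$-bounded basis matrix $V_i\in R^{r\times(r-b)}$. This module is saturated, so $V_i$ can be completed to a unimodular matrix.

In the same way we obtain an $H^3$-bounded $U_i\in R^{(r-a)\times r}$ with $a<w$. Its rows satisfy the homogeneous conditions on $u_i$, and it too can be completed to a unimodular matrix.

The matrix $M=U_iP_0V_i$ is $H^7$-bounded. It arises from a matrix equivalent to $P_0$ by deleting $a$ rows and $b$ columns. Since $a+b<r$, it is nonzero.

Its content $g$ divides $s$. This is a case of the interlacing inequalities (Thompson, 1979), and it can be seen directly as follows. Let $\pi^e$ be a prime power dividing $g$. Modulo $\pi^e$, the column module of $P_0$ lies in a module with $a+b$ generators. Since $R$ is a principal ideal domain, the column module itself needs at most $a+b$ generators. So $\pi^e$ divides the $(a+b+1)$st invariant factor of $P_0$. That factor divides $s$, because $a+b+1\le r/2$.

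Lemma 2.6 now gives $u',v'$ of norm at most $H^{7c_1}$ with $u'Mv'=g$. Put $u_i=u'U_i$ and $v_i=V_iv'$. Their norms are at most $H^{7c_1+3}=H^c$, which completes the induction. ∎

### 3.2. Cancellation

In the next lemma one identity coordinate is left over. It is used to adjust a determinant before applying Lemma 2.7.

**Lemma 3.2.** *Let $P$ and $Q$ be small, with $\operatorname{rank}P\ge c_0k$ and $k\geq1$. If $P\oplus I_{k+1}\approx Q\oplus I_k$, then $P\oplus I_1\approx Q$.*

*Proof.* Put $\tilde P=P\oplus I_{k+1}$, and write $U(Q\oplus I_k)=\tilde PV$ with $U,V$ tame. Let $\binom xa$ be the last $k$ columns of $V$, and let $(y\ \ b)$ be the last $k$ rows of $U^{-1}$. Here $a$ is $(k+1)\times k$ and $b$ is $k\times(k+1)$. With $\gamma=yPx$ we have
$$\gamma+ba=I_k. \tag{3}$$

We may replace $(U,V)$ by $(U'U,V'V)$ whenever $U',V'$ are tame and $U'\tilde P=\tilde PV'$. For small $z,w$ and tame $g$, this allows three moves.

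| $U'$ | $V'$ | New value of $(x,a)$ |
|---|---|---|
| $\begin{pmatrix}I&Pz\\0&I\end{pmatrix}$ | $\begin{pmatrix}I&z\\0&I\end{pmatrix}$ | $(x+za,\ a)$ |
| $\begin{pmatrix}I&0\\w&I\end{pmatrix}$ | $\begin{pmatrix}I&0\\wP&I\end{pmatrix}$ | $(x,\ a+wPx)$ |
| $I\oplus g$ | $I\oplus g$ | $(x,\ ga)$ |

Let $E$ consist of the last $k$ columns of $I_{k+1}$. We reach $(0,E)$ in four moves.

Apply Lemma 3.1 to $P,x,y$, with a suitable power of $H$ in place of $H$, to obtain small $u,v,s$. The first move, with $z=vb$, replaces $x$ by $x_1=x+vba$. Then $yPx_1=\gamma$ and $uPx_1=sba$. By (3),
$$yPx_1=\gamma,\qquad (u+sy)Px_1=sI_k. \tag{4}$$

Also by (3), the rows of $a$ and $\gamma$ together have rank $k$ modulo every prime. For each prime dividing $s$, we can therefore add rows of $\gamma$ to redundant rows of $a$ to reach rank $k$. Chinese remaindering gives a small $w_1$ such that $a+w_1\gamma$ has rank $k$ modulo all these primes.

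By Chinese remaindering again, we can adjoin a first column to $a+w_1\gamma$ so that the determinant is a unit modulo $s$. Scaling that column makes the determinant $1$ modulo $s$. Lemma 2.7 then gives a tame $g$ with
$$gE=a+w_1\gamma+sw_2$$
for some $w_2$ over $R$. This equation shows that $w_2$ is small.

By (4), the second move with $w=w_1y+w_2(u+sy)$ takes $(x_1,a)$ to $(x_1,gE)$. The third move with $g^{-1}$ gives $(x_1,E)$. The first move with $z=-x_1E^T$ then gives $(0,E)$.

Now the last $k$ columns of $V$ are those of the identity. The equation $U(Q\oplus I_k)=\tilde PV$ shows that the same holds for $U$. Thus
$$U=\begin{pmatrix}U_1&0\\ *&I_k\end{pmatrix},\qquad V=\begin{pmatrix}V_1&0\\ *&I_k\end{pmatrix},\qquad U_1Q=(P\oplus I_1)V_1.$$
The inverses of $U_1$ and $V_1$ are blocks of $U^{-1}$ and $V^{-1}$, so $U_1$ and $V_1$ are tame. ∎

**Theorem 3.3.** *Let $A$ and $B$ be small equivalent matrices of rank $r\geq1$ and content $1$. If $A\oplus I_N\approx B\oplus I_N$ with $N\le6r$, then $A\approx B$.*

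*Proof.* If $r\le c_0$, then at most $c_0$ applications of Lemma 2.6 reduce each of $A$ and $B$ to their common Smith form.

Otherwise Lemma 2.6 gives $A\approx P\oplus I_1$ with $\operatorname{rank}P=r-1$. Put
$$k_0=\lfloor(r-1)/c_0\rfloor\ge r/(4c_0).$$
The relation $P\oplus I_{j+1}\approx B\oplus I_j$ holds for $j=N$. While $j>0$, put $k=\min(j,k_0)$ and apply Lemma 3.2 to $P\oplus I_{j-k}$ and $B\oplus I_{j-k}$. This gives the same relation with $j-k$ in place of $j$. We reach $j=0$ after at most $24c_0$ steps, which is an absolute constant. ∎

## 4. Equivalence via Rounding at Infinity

We now produce the relation needed in Theorem 3.3. We start from an equivalence over $F$ of small norm and an equivalence over $R$ of uncontrolled norm, and combine them by rounding.

### 4.1. From Infinity to an Enlarged Equivalence

**Definition 4.1 (Equivalence at Infinity).** Let $A,B\in R^{p\times n}$. An *equivalence at infinity* from $A$ to $B$ is a pair $(X_\infty,Y_\infty)\in\mathrm{GL}_p(F)\times\mathrm{GL}_n(F)$ such that:

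* $X_\infty A=BY_\infty$;
* $v\mapsto Y_\infty v$ maps the right kernel of $A$ over $R$ onto that of $B$;
* $u\mapsto uX_\infty$ maps the left kernel of $B$ over $R$ onto that of $A$.

It is *$H$-bounded* if $X_\infty^{\pm1}$ and $Y_\infty^{\pm1}$ are. For nonsingular matrices the last two conditions are vacuous.

**Lemma 4.2.** *Let $A$ and $B$ be $H$-bounded and equivalent over $R$, with an $H$-bounded equivalence at infinity. Then there are small $X,Y,X',Y',h,h'$ such that*
$$\begin{aligned}XA&=BY,&\quad X'X+Ah&=I,&\quad Y'Y+hA&=I,\\ X'B&=AY',&XX'+Bh'&=I,&YY'+h'B&=I.\end{aligned} \tag{5}$$

*Proof.* We first find unimodular $X_0,Y_0$ and $T\in F^{n\times p}$ with
$$X_0A=BY_0,\qquad X_\infty=X_0+BT,\qquad Y_\infty=Y_0+TA. \tag{6}$$
This assertion involves no bounds and is invariant under unimodular changes of basis. So, to prove it, we may suppose $A=B=D\oplus0$ with $D$ nonsingular. Definition 4.1 then gives
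$$X_\infty=\begin{pmatrix}X_{11}&X_{12}\\0&X_{22}\end{pmatrix},\qquad Y_\infty=\begin{pmatrix}D^{-1}X_{11}D&0\\Y_{21}&Y_{22}\end{pmatrix},$$
with $X_{22}$ and $Y_{22}$ unimodular. Equation (6) holds with
$$X_0=I\oplus X_{22},\qquad Y_0=I\oplus Y_{22},\qquad T=\begin{pmatrix}D^{-1}(X_{11}-I)&D^{-1}X_{12}\\Y_{21}D^{-1}&0\end{pmatrix}.$$

Return to the original bases and put $T'=-Y_0^{-1}TX_\infty^{-1}$. From (6),
$$X_\infty^{-1}=X_0^{-1}+AT',\qquad Y_\infty^{-1}=Y_0^{-1}+T'B. \tag{7}$$
Choose $\Theta,\Theta'$ with entries of absolute value less than $1$ such that $T+\Theta$ and $T'+\Theta'$ are over $R$. Define
$$X=X_\infty+B\Theta,\quad Y=Y_\infty+\Theta A,\quad X'=X_\infty^{-1}+A\Theta',\quad Y'=Y_\infty^{-1}+\Theta'B,$$
$$h=-Y_\infty^{-1}\Theta-\Theta'X,\qquad h'=-Y_\infty\Theta'-\Theta X'.$$
All six matrices are $H^{O(1)}$-bounded. Substitution, using $X_\infty A=BY_\infty$, gives (5).

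It remains to check that they are over $R$. For the first four this follows from (6) and (7); for example, $X=X_0+B(T+\Theta)$. Since $Y_0^{-1}T+T'X_\infty=0$, we have
$$Y_0^{-1}(T+\Theta)+(T'+\Theta')X=(Y_0^{-1}+T'B)\Theta+\Theta'X=-h.$$
The left side is over $R$. Symmetrically, $-h'=Y_0(T'+\Theta')+(T+\Theta)X'$ is over $R$. ∎

The identity block that we add must have order comparable to the rank. For matrix polynomials of low rank this needs one more lemma.

**Lemma 4.3.** *Let $A\in K[t]^{p\times n}$ have rank $r\ge1$ and degree at most $d$, where $d\ge1$. Then there are $G\in K[t]^{n\times N}$ and $Z\in K[t]^{N\times n}$, of degree less than $d$, with $N\le3r$ and $AGZ=A$.*

*Proof.* By (F1) and (F2), the right minimal indices of $A$ sum to at most $rd$. So at most $r$ of them exceed $d$. Let $W$ be spanned by those vectors of a minimal kernel basis that have degree at most $d$. These vectors form a minimal basis of $W$, and $W$ has codimension $m\le2r$.

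Let the rows of $D\in K[t]^{m\times n}$ form a minimal basis of the annihilator of $W$, with degrees $\delta_1,\dots,\delta_m$. By (F2),
$$\sum_j\delta_j=\sum_{\varepsilon_i\le d}\varepsilon_i\le rd.$$
Consider the $K$-linear map
$$K[t]_{<d}^{\,n}\longrightarrow\bigoplus_{j=1}^m K[t]_{<\delta_j+d},\qquad v\longmapsto Dv.$$
By (F1), its kernel has dimension $\sum_{\varepsilon_i\le d}(d-\varepsilon_i)$. Its image therefore has dimension $md+\sum_j\delta_j$, so the map is onto.

Take as the columns of $G$ preimages of the vectors $t^{ld}e_j$, for $1\le j\le m$ and $0\le l\le\delta_j/d$. There are at most $m+r\le3r$ of them. Expanding the entries of $D$ in base $t^d$ gives $D=(DG)Z$ with $\deg Z<d$. So the columns of $I-GZ$ lie in $W\subseteq\ker A$. ∎

**Lemma 4.4.** *Let $A,B\in R^{p\times n}$ be small of rank $r\ge1$, and suppose (5) holds with small matrices. In the integer case assume $p=n=r$. Then $A\oplus I_N\approx B\oplus I_N$ for some $N\le6r$.*

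*Proof.* Suppose first that $p=n=r$. Put
$$U=\begin{pmatrix}X&-B\\h&Y'\end{pmatrix},\qquad V=\begin{pmatrix}Y&-I\\hA&Y'\end{pmatrix}.$$
Then $U(A\oplus I_n)=(B\oplus I_n)V$. By (5), both
$$\begin{pmatrix}X'&A\\-h'&Y\end{pmatrix}U\qquad\text{and}\qquad\begin{pmatrix}Y'&I\\-h'B&Y\end{pmatrix}V$$
are small shears. Hence $U$ and $V$ are tame.

Now let $R=K[t]$, with $A$ of any shape and rank. Lemma 4.3, applied to $A$ and to $A^T$, gives matrices $\Gamma$ and $\Gamma'$ with $A\Gamma=A=\Gamma'A$. Each is a product of two small matrices with inner dimension at most $3r$. Replacing $h$ by $\Gamma h+(I-\Gamma)h\Gamma'$ changes neither $Ah$ nor $hA$. So we may assume $h=\beta\alpha$, where $\beta$ and $\alpha$ are small and have inner dimension $N\le6r$.

Put $\tilde B=B\oplus I_N$ and
$$J_1=\binom X\alpha,\qquad J_2=\binom Y{\alpha A},\qquad L_1=(X'\ \ A\beta),\qquad L_2=(Y'\ \ \beta).$$
By (5),
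$$L_iJ_i=I,\qquad J_1A=\tilde BJ_2,\qquad L_1\tilde B=AL_2.$$
Each $\Pi_i=I-J_iL_i$ is a small idempotent of rank $N$. Let $G_i$ be a reduced basis of its column module, and write $\Pi_i=G_iM_i$. By (F1), both factors have degree at most $\deg\Pi_i$.

Since $J_iL_i+G_iM_i=I$, the square matrix $(J_i\ \ G_i)$ is tame, with inverse $\binom{L_i}{M_i}$. In particular $L_iG_i=0$, $M_iJ_i=0$ and $M_iG_i=I$. It follows that
$$\binom{L_1}{M_1}\,\tilde B\,(J_2\ \ G_2)=A\oplus Q,\qquad Q=M_1\tilde BG_2.$$

It remains to show that $Q$ is tame. By (5), $\Pi_1=\tilde B\kappa$ for the small matrix
$$\kappa=\begin{pmatrix}h'&-Y\beta\\-\alpha X'&I-\alpha A\beta\end{pmatrix}.$$
Therefore
$$I_N=M_1\Pi_1G_1=M_1\tilde B\,(J_2L_2+G_2M_2)\,\kappa G_1=Q\,(M_2\kappa G_1).$$
So $Q$ has a small inverse, and $\tilde B\approx A\oplus Q\approx A\oplus I_N$. ∎

### 4.2. Bounds on the Multipliers

**Theorem 4.5.** *Let $A,B\in R^{p\times n}$ be $H$-bounded and equivalent over $R$. In the integer case assume that they are square and nonsingular. If there is an $H$-bounded equivalence at infinity from $A$ to $B$, then $A\approx B$.*

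*Proof.* The case $A=0$ is trivial. Otherwise divide $A$ and $B$ by their common content, which preserves the hypotheses. Then apply Lemma 4.2, Lemma 4.4 and Theorem 3.3. ∎

We can now answer Problem 2.4.

**Theorem 4.6.** *There is an absolute constant $C$ with the following property. Let $K$ be any field, and let $A,B\in K[t]^{p\times n}$ be equivalent and of degree at most $d$, where $d\ge1$. Then*
$$\tfrac12\,\Delta(A,B)\ \le\ \mu(A,B)\ \le\ C\,\bigl(d+\Delta(A,B)\bigr).$$
*In particular, $\mu(A,B)\le Cd$ when $A$ and $B$ have the same complete eigenstructure.*

*Proof.* Write $\Delta=\Delta(A,B)$. Suppose $UAV=B$ with $U^{\pm1},V^{\pm1}$ of degree at most $e$. By (1), $|\nu_i(A)-\nu_i(B)|\le2e$. The multipliers and their inverses identify the kernels of $A$ and $B$, and they raise degrees by at most $e$. By (F1), corresponding minimal indices differ by at most $e$. This proves the lower bound.

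For the upper bound we construct an equivalence at infinity. Divide the $i$th vector of a minimal right kernel basis of $A$ by $t^{\varepsilon_i(A)}$. The resulting vectors are over $K[[1/t]]$ and are independent modulo $1/t$. So they are the last $n-r$ columns of an isometry $O_2$, where $r=\operatorname{rank}A$. Likewise a normalized minimal left kernel basis forms the last $p-r$ rows of an isometry $O_1$. By Definition 2.2, we can adjust the first $r$ rows of $O_1$ and the first $r$ columns of $O_2$ so that
$$O_1AO_2=\operatorname{diag}(t^{d-\nu_i(A)})\oplus0.$$
Construct $O_1',O_2'$ in the same way for $B$, and put
$$X_\infty=(O_1')^{-1}\Bigl(I_r\oplus\operatorname{diag}\bigl(t^{\eta_i(A)-\eta_i(B)}\bigr)\Bigr)O_1,$$
$$Y_\infty=O_2'\Bigl(\operatorname{diag}\bigl(t^{\nu_i(B)-\nu_i(A)}\bigr)\oplus\operatorname{diag}\bigl(t^{\varepsilon_i(B)-\varepsilon_i(A)}\bigr)\Bigr)O_2^{-1}.$$
Then $X_\infty A=BY_\infty$. The matrix $Y_\infty$ sends the chosen minimal right kernel basis of $A$ to that of $B$. The matrix $X_\infty$ sends the chosen minimal left kernel basis of $B$ to that of $A$. Both matrices and their inverses have norm at most $2^\Delta$. Theorem 4.5 with $H=2^{d+\Delta}$ gives the result. ∎

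For nonsingular matrices the hypothesis of Theorem 4.5 can be stated with singular values alone.

**Theorem 4.7.** *There is an absolute constant $C$ with the following property. Let $A,B\in R^{n\times n}$ be nonsingular and equivalent, and put*
$$\rho=\max_i\max\Bigl\{\frac{\sigma_i(A)}{\sigma_i(B)},\ \frac{\sigma_i(B)}{\sigma_i(A)}\Bigr\}.$$
*If $A$ and $B$ are $H$-bounded and $\rho\le H$, then $UAV=B$ for unimodular $U,V$ with*
$$\max\{\|U\|,\|V\|,\|U^{-1}\|,\|V^{-1}\|\}\le H^C.$$
*Over $\mathbb Z$ one may take $H=2n\rho\|A\|$. For every choice of multipliers, the left side is at least $\sqrt\rho$.*

*Proof.* Write $A=O_1DO_2$ and $B=O_1'D'O_2'$ as in Definition 2.2. The matrices
$$X_\infty=O_1'O_1^{-1},\qquad Y_\infty=(O_2')^{-1}(D')^{-1}DO_2$$
form an $H$-bounded equivalence at infinity, so Theorem 4.5 applies. The lower bound follows from (1). ∎

**Remark 4.8.** A nonsingular $n\times n$ matrix polynomial has no minimal indices, and $\sum_i\nu_i=nd-\deg\det A$. So if the coefficient of $t^d$ in $A$ is invertible, then $\mu(A,B)\le Cd$ for *every* equivalent $B$ of degree at most $d$.

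Over an algebraically closed field, Taslaman et al. (2013) show that every nonsingular matrix polynomial is equivalent to a triangular one with the same degree and the same finite and infinite elementary divisors. By Theorem 4.6, this reduction can be done with multipliers of degree $O(d)$.

## 5. Smith Multipliers of Nearly Quadratic Size

The Smith form of a small matrix need not be small, so Theorem 4.7 should not be applied to it directly. Instead we halve the dimension repeatedly while the logarithmic size of the entries doubles, a schedule familiar from Jeannerod and Villard (2005). We write down the intermediate matrices in advance, so that the constant of Theorem 4.7 does not compound.

Fix a nonsingular $H$-bounded $A\in R^{n\times n}$ with invariant factors $s_1\mid\dots\mid s_n$. Put
$$\tau_i=\max\{1,\ 1/\sigma_{n+1-i}(A)\},$$
so that $\tau_1\ge\dots\ge\tau_n$. We have $1\le|\det A|\le H^n$ and $\sigma_i(A)\le H$ for all $i$. Hence
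$$\prod_i|s_i|\le H^n,\qquad\prod_i\tau_i\le H^n,\qquad |s_{n+1-i}|\le H^{n/i},\qquad\tau_i\le H^{n/i}. \tag{8}$$

**Lemma 5.1.** *Let $1\le m\le n$ and $L=H^{n/m}$. There is an $L^{O(1)}$-bounded $P_m\in R^{m\times m}$ with invariant factors $s_{n-m+1},\dots,s_n$, whose singular values in increasing order are within a factor $L^{O(1)}$ of $1/\tau_1,\dots,1/\tau_m$.*

*Proof.* Call a positive number *moderate* if it lies between $L^{-O(1)}$ and $L^{O(1)}$. Choose a monic or positive $q\in R$ with $L^6\le|q|\le2L^6$. We use two kinds of block.

*Companion blocks.* Let $f\in R$ be monic or positive, with $|q|^{l-1}\le|f|<|q|^l$. Write $f=\sum_{j=1}^lc_jq^{j-1}$ with $|c_j|<|q|$. Let $M(f)$ be the $l\times l$ matrix of the map $x\mapsto b$ given by
$$b_j=x_{j+1}-qx_j\quad(j<l),\qquad b_l=\sum_jc_jx_j.$$
The first $l-1$ equations give $|x_j-q^{j-l}x_l|\le\|b\|$. The last then gives $|fq^{1-l}x_l|\le L^{O(1)}\|b\|$. Since $|fq^{1-l}|\ge1$, we get $\|x\|\le L^{O(1)}\|b\|$. So all singular values of $M(f)$ are moderate.

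In the unimodular coordinates $(b_1,\dots,b_{l-1},x_1)$, the matrix becomes $\begin{pmatrix}I&0\\ *&f\end{pmatrix}$. Hence, whenever $g_1,\dots,g_{l-1}$ divide $g$,
$$\operatorname{diag}(g_1,\dots,g_{l-1},g)\,M(f)\ \text{ is equivalent to }\ \operatorname{diag}(g_1,\dots,g_{l-1},gf). \tag{9}$$

*Unimodular blocks.* For $\tau\ge|q|$, choose $l\ge2$ with $|q|^{l-1}\le\tau<|q|^l$. Put $E(\tau)=I_l-qJ$, where $J$ is the upper shift matrix. The norm of $E(\tau)^{-1}$ lies between $|q|^{l-1}$ and $2|q|^{l-1}$. So the least singular value of $E(\tau)$ is a moderate multiple of $1/\tau$.

Deleting the first column and last row of $E(\tau)$ leaves $-qI+J^T$, of order $l-1$, whose inverse has norm at most $1$. By (1), the other singular values of $E(\tau)$ are moderate.

*Assembly.* Rename the required invariant factors $f_1\mid\dots\mid f_m$, and put $k=\lceil m/2\rceil$. By (8), $|f_k|\le L^2$.

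For each $i>k$ take a block $M(f_i/f_k)$ and multiply its last row by $f_k$. For each $i\le m$ with $\tau_i\ge|q|$ take a block $E(\tau_i)$. By (8) and the choice of $q$, the companion blocks have at most $m/6$ unscaled rows in all, and the unimodular blocks have at most $m/3$ rows. Since $m/6+m/3\le k$, we can multiply these rows by factors $f_j$ with distinct indices $j\le k$. For each unused $j\le k$, add a $1\times1$ block $(f_j)$.

Let $P_m$ be the direct sum of all these blocks. It has order $m$. By (9) and the unimodularity of the $E(\tau_i)$, it is equivalent to $\operatorname{diag}(f_1,\dots,f_m)$.

The row scalings change singular values by a factor at most $L^2$. So $P_m$ has one singular value comparable to $1/\tau_i$ for each $\tau_i\ge|q|$ with $i\le m$, and its other singular values are moderate. The remaining $\tau_i$ are moderate too. Finally, if two lists match within a given factor, they still do after both are sorted. ∎

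**Theorem 5.2.** *There is an absolute constant $C$ with the following property. Every nonsingular $H$-bounded $A\in R^{n\times n}$ has a Smith decomposition $UAV=S$ in which the $i$th rows of $U$ and $V^{-1}$, and the $i$th columns of $V$ and $U^{-1}$, have norm at most*
$$H^{Cn/(n-i+1)}.$$
*Over $\mathbb Z$, the four matrices occupy $O(n^2\log(2n)\log(2n\|A\|))$ bits. Over $K[t]$, for any field $K$ and $\deg A\le d$ with $d\ge1$, they have $O(n^2d\log(2n))$ coefficients.*

*Proof.* We may take $P_n=A$ in Lemma 5.1. Let $P_0$ be empty. For $1\le m\le n$ put $m'=\lfloor m/2\rfloor$, $L=H^{n/m}$ and
$$Q_m=\operatorname{diag}(s_{n-m+1},\dots,s_{n-m'})\oplus P_{m'}.$$
This matrix is equivalent to $P_m$. By (8), its displayed diagonal entries are bounded by $L^2$, and so are the $\tau_i$ with $i>m'$. If $m'\ge1$, then $H^{n/m'}\le L^3$. So $P_m$ and $Q_m$ are $L^{O(1)}$-bounded, and their singular values agree within a factor $L^{O(1)}$. Theorem 4.7 gives
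$$U_mP_mV_m=Q_m,\qquad \|U_m^{\pm1}\|,\ \|V_m^{\pm1}\|\le H^{C'n/m},$$
with $C'$ absolute.

Put $m_0=n$ and $m_{j+1}=\lfloor m_j/2\rfloor$. Apply $I\oplus U_{m_j}$ on the left and $I\oplus V_{m_j}$ on the right for $j=0,1,\dots$, as long as $m_j\ge1$. This transforms $A$ into $S$.

Suppose $n-m_j<i\le n-m_{j+1}$. The factors after stage $j$ do not change the $i$th rows and columns named in the theorem. Their norms are therefore at most
$$\prod_{l\le j}H^{C'n/m_l}\le H^{2C'n/m_j}\le H^{2C'n/(n-i+1)}.$$
The bounds on total size follow by summing the harmonic series, with $H=2n\|A\|$ over $\mathbb Z$ and $H=2^d$ over $K[t]$. ∎

**Remark 5.3.** The degree bounds in Theorem 5.2 depend only on $n$, $d$ and $i$. Consider the approximate Smith form problem of Giesbrecht et al. (2018), with the multipliers included as unknowns. One fixed pattern of $O(n^2d\log(2n))$ coefficients contains multipliers, and their inverses, for every nonsingular perturbed matrix of degree at most $d$. Its Smith form need not be known in advance.

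## 6. Examples and Lower Bounds

The term $\Delta$ in Theorem 4.6 is necessary for every pair of matrices. The first example shows that the term $d$ is also necessary.

**Example 6.1 (Equal Eigenstructures).** For $d\ge2$ let
$$A=\begin{pmatrix}1&t^d\\0&1\end{pmatrix},\qquad B=\begin{pmatrix}1&t^d+t^{d-1}\\0&1\end{pmatrix}.$$
Both are unimodular, with partial multiplicities $(0,2d)$ at infinity, so $\Delta(A,B)=0$. If $\deg U+\deg V<d-1$, then $UAV=UV+t^dUe_1e_2^TV$ has no term of degree $d-1$. Hence $\mu(A,B)\ge(d-1)/2$.

The second example shows that the exponent $n/(n-i+1)$ in Theorem 5.2 has the right growth.

**Example 6.2 (One Large Invariant Factor).** Let $A$ be nonsingular and $H$-bounded, and let $UAV=S$ be any Smith decomposition. Write $u_i$ for the rows of $U$ and $v_i$ for the columns of $V$. For $1\le k<n$,
$$A-\sum_{i\le k}s_i^{-1}Av_iu_iA=U^{-1}\bigl(0\oplus\operatorname{diag}(s_{k+1},\dots,s_n)\bigr)V^{-1}.$$
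The right side has a nonzero minor of order $n-k$, and this minor is divisible by $s_n$. So its norm is at least $|s_n|^{1/(n-k)}$. Bounding the left side gives
$$\max_{i\le k}\|u_i\|\,\|v_i\|\ \ge\ H^{-3}\,|s_n|^{1/(n-k)}.$$

Now take $A=qI+J$, where $q=t^d$ with $d\geq1$, or $q$ is an integer with $q\ge n\ge2$. This matrix is $H$-bounded for $H=2|q|$, and $s_n=q^n$. Every Smith decomposition of it therefore satisfies
$$\max_{i\le k}\|u_i\|\,\|v_i\|\ \ge\ H^{\,n/(2(n-k))-3}.$$

## 7. Conclusion and Topics for Future Research

Up to a constant factor and an additive term $O(d)$, the least degree of an equivalence between two matrix polynomials is determined by their minimal indices and their structure at infinity. For nonsingular integer matrices the singular values play the same role. This gives two-sided Smith multipliers of nearly quadratic bit size.

Several questions remain. The constant $C$ produced by Section 3 is effective but very large, while Example 6.1 only forces $C\ge1/2$. Over $\mathbb Z$ the proof uses Siegel's lemma, so it does not give a polynomial-time algorithm, and we have not treated singular integer matrices. Finally, over $\mathbb R[t]$ we bound the degrees of the multipliers but not the magnitudes of their coefficients. Such bounds would be needed for a backward error analysis of Smith decompositions computed in floating point.

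## References

Bass, H., 1964. K-theory and stable algebra. *Publ. Math. IHÉS* 22.

Birmpilis, S., Labahn, G., Storjohann, A., 2023. A fast algorithm for computing the Smith normal form with multipliers for a nonsingular integer matrix. *J. Symbolic Comput.* 116. arXiv:2111.09949.

Bombieri, E., Gubler, W., 2006. *Heights in Diophantine Geometry*. Cambridge University Press.

Dennis, R. K., Vaserstein, L. N., 1988. On a question of M. Newman on the number of commutators. *J. Algebra* 118.

De Terán, F., Dopico, F. M., Mackey, D. S., 2014. Spectral equivalence of matrix polynomials and the index sum theorem. *Linear Algebra Appl.* 459.

De Terán, F., Dopico, F. M., Van Dooren, P., 2015. Matrix polynomials with completely prescribed eigenstructure. *SIAM J. Matrix Anal. Appl.* 36.

Fitting, H., 1936. Über den Zusammenhang zwischen dem Begriff der Gleichartigkeit zweier Ideale und dem Äquivalenzbegriff der Elementarteilertheorie. *Math. Ann.* 112.

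Forney, G. D., 1975. Minimal bases of rational vector spaces, with applications to multivariable linear systems. *SIAM J. Control* 13.

Fuhrmann, P. A., 1977. On strict system equivalence and similarity. *Internat. J. Control* 25.

Gantmacher, F. R., 1959. *The Theory of Matrices*. Chelsea.

Giesbrecht, M., Haraldson, J., Labahn, G., 2018. Computing nearby non-trivial Smith forms. arXiv:1812.04590.

Jeannerod, C.-P., Villard, G., 2005. Essentially optimal computation of the inverse of generic polynomial matrices. *J. Complexity* 21.

Kailath, T., 1980. *Linear Systems*. Prentice-Hall.

Kaltofen, E., Krishnamoorthy, M. S., Saunders, B. D., 1990. Parallel algorithms for matrix normal forms. *Linear Algebra Appl.* 136.

Kannan, R., Bachem, A., 1979. Polynomial algorithms for computing the Smith and Hermite normal forms of an integer matrix. *SIAM J. Comput.* 8.

Storjohann, A., 2000. *Algorithms for Matrix Canonical Forms*. Ph.D. thesis, ETH Zürich.

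Taslaman, L., Tisseur, F., Zaballa, I., 2013. Triangularizing matrix polynomials. *Linear Algebra Appl.* 439.

Thompson, R. C., 1979. Interlacing inequalities for invariant factors. *Linear Algebra Appl.* 24.

Warfield, R. B., 1978. Stable equivalence of matrices and resolutions. *Comm. Algebra* 6.

Wilkening, J., Yu, J., 2011. A local construction of the Smith normal form of a matrix polynomial. *J. Symbolic Comput.* 46. arXiv:0809.2978.
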